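# Robust quaternion matrix completion with dependent missing and corrupted pixels

Claude

*Autonomous unpublished manuscript*

**Summary**

Jia, Ng, and Song showed that nuclear norm plus $\ell_1$-norm minimization recovers a $\mu$-incoherent $n\times n$ quaternion matrix of rank $O(n/(\mu\log^2 n))$ from uniformly sampled entries, a small fraction of which are corrupted independently. We remove the independence and obtain the optimal rank. Our only probabilistic assumptions are two one-sided bounds on sets of pixels at mutual distance at least $k$. Dependence at shorter range is unrestricted, so the damage may consist of holes and stains of side $k$. For any sampling rate $\rho$ and any fixed corruption rate below $1/2$, the same convex program is exact up to rank of order $\rho n/(k\mu\log n)$. The corrupted values may be chosen adversarially after the pattern is drawn. A lower bound shows that no method can improve this order. The proof replaces the usual dual certificate by multiscale binary descriptions of the error matrix.

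**KEYWORDS**
color images, convex optimization, dependent sampling, low rank, matrix recovery, quaternion

## 1 | INTRODUCTION

Convex optimization can recover a low-rank matrix even when many of its entries are missing or grossly wrong. For a color image, the three channels can be stored in the imaginary parts of one quaternion matrix, which leads to robust quaternion matrix completion (QMC). Jia, Ng, and Song [1] gave the exact recovery theorem for this problem. It allows rank of order $n/(\mu\log^2 n)$ when the observed set is uniform and each observed entry is corrupted independently with a small probability $\gamma$.

Their theorem extends the real result of Candès et al. [2]. In the work of Li [3], the sampling rate $\rho$ may tend to zero, provided that the rank $r$ satisfies $\rho\gtrsim\mu r\log^2 n/n$, that $\gamma$ is small, and that the error signs are fixed in advance. Larger corruption rates are possible when the signs are random [4, 5]. For uncorrupted real data, Hariri [6] and Yan et al. [7] recently reached the optimal rate $\mu r\log n/n$, using only row and column incoherence. These results all rely on independent or uniformly drawn locations.

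Damage to an image, however, usually comes in connected pieces. Deterministic guarantees [5, 8, 9] apply to such patterns, but they allow only a fraction $O(1/(\mu r))$ of each row and column to be damaged. To our knowledge, no earlier theorem allows a constant fraction of spatially dependent errors at a nearly optimal rank.

Our main contribution is exact recovery under the condition
$$r\lesssim \frac{\rho n}{k\mu\log n},$$
where $k$ is the range within which arbitrary dependence is allowed. The result goes beyond [1–3] in three ways.

(i) Independence is replaced by two one-sided inequalities. No joint assumption is made on the clean and corrupted sets.

(ii) The rank bound has the optimal order for every $k$. A $k\times k$ hole costs a factor equal to its side, although it contains $k^2$ pixels. For $k=1$, a logarithm is removed from [1–3].

(iii) Every $\gamma<1/2$ is allowed, and the corrupted values may depend on the whole pattern.

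The proof uses several known ideas. Multiscale approximation comes from the theory of embeddings into $\ell_1$ [10, 11], and the union bound weighted by description length is Occam's razor [12]. We use the perceptron bound [13] for compression, as in the work of Zhang [14], together with the one-bit inner product estimator of Zandieh et al. [15]; see also Alon and Klartag [16]. Our condition on the corrupted set is a version of the spread condition used for selector processes [17] and of local stochastic noise [18]. The new ingredients are a description whose cost is summable over all scales (Proposition 1) and a splitting that reduces the loss from $k^2$ to $k$ (Lemma 2).

Section 2 collects facts about quaternion matrices. Section 3 states the results and the key steps of the proof. Section 4 gives examples, and Section 5 concludes. Detailed proofs are in the Appendix.

## 2 | PRELIMINARIES OF QUATERNION

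Let $\mathbb Q$ denote the quaternions, with imaginary units $\mathbf i,\mathbf j,\mathbf k$. We regard $\mathbb Q^{n_1\times n_2}$ as a real Hilbert space with
$$\langle \mathbf A,\mathbf B\rangle=\operatorname{Re}\operatorname{Tr}(\mathbf A^*\mathbf B).$$
The norms $\|\cdot\|_1$, $\|\cdot\|_F$, and $\|\cdot\|_\infty$ are computed from the moduli of the entries. Every quaternion matrix has a singular value decomposition (SVD) [19], which defines the spectral norm $\|\cdot\|$ and the nuclear norm $\|\cdot\|_*$.

We have $\langle\mathbf A,\mathbf B\rangle\le\|\mathbf A\|\|\mathbf B\|_*$, with equality when $\mathbf A$ is the polar factor of $\mathbf B$ [1, Proposition 4]. Hence multiplication by an orthogonal projection does not increase the nuclear norm. Expansion into rank-one terms gives
$$\|\mathbf A\mathbf B^*\|_*\le\|\mathbf A\|_F\|\mathbf B\|_F. \tag{1}$$
By the SVD, each $\mathbf M$ has a *balanced factorization* $\mathbf M=\mathbf A\mathbf B^*$ with $\|\mathbf A\|_F^2=\|\mathbf B\|_F^2=\|\mathbf M\|_*$.

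For $\mathbf U,\mathbf V$ with orthonormal columns, let $\mathbb T=\mathbb T(\mathbf U,\mathbf V)$ be the real-linear space of matrices $\mathbf U\mathbf Y^*+\mathbf Z\mathbf V^*$. The orthogonal projections onto $\mathbb T$ and its complement are
$$\mathcal P_{\mathbb T}\mathbf H=\mathbf U\mathbf U^*\mathbf H+(\mathbf I-\mathbf U\mathbf U^*)\mathbf H\mathbf V\mathbf V^*,\qquad \mathcal P_{\mathbb T^\perp}\mathbf H=(\mathbf I-\mathbf U\mathbf U^*)\mathbf H(\mathbf I-\mathbf V\mathbf V^*).$$
The two terms of $\mathcal P_{\mathbb T}\mathbf H$ are orthogonal. Thus, for each unit quaternion $\vartheta$,
$$\|\mathcal P_{\mathbb T}(e_i\vartheta e_j^*)\|_F^2\le\|\mathbf U^*e_i\|^2+\|\mathbf V^*e_j\|^2. \tag{2}$$

Throughout, $n=n_{(1)}=\max\{n_1,n_2\}\ge2$, $n_{(2)}=\min\{n_1,n_2\}$, and $\ell=\log n$. The letters $C$ and $c$ denote positive numerical constants that may change from line to line.

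## 3 | ROBUST QMC WITH DEPENDENT PATTERNS

The observed set $\Omega$ is the disjoint union of a clean set $\Gamma$ and a corrupted set $\Omega'$. We know $\Omega$ and $\mathbf X=\mathcal P_\Omega(\mathbf L_0+\mathbf S_0)$, where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. In the exact recovery problem, $\mathcal P_\Gamma\mathbf S_0=0$. The program of [1] is
$$\min_{\mathbf L,\mathbf S}\ \|\mathbf L\|_*+\lambda\|\mathbf S\|_1\quad\text{subject to}\quad\mathcal P_\Omega(\mathbf L+\mathbf S)=\mathbf X. \tag{3}$$

The target $\mathbf L_0$ is a fixed matrix of rank $r\ge1$ with compact SVD $\mathbf U\Sigma\mathbf V^*$, and $\mathbb T=\mathbb T(\mathbf U,\mathbf V)$. We keep the incoherence conditions of [1], which force $\mu\ge1$:
$$\max_i\|\mathbf U^*e_i\|^2\le\frac{\mu r}{n_1},\qquad\max_j\|\mathbf V^*e_j\|^2\le\frac{\mu r}{n_2}, \tag{4}$$
$$\|\mathbf U\mathbf V^*\|_\infty\le\sqrt{\frac{\mu r}{n_1n_2}}. \tag{5}$$

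**Definition 1.** Let $k$ be a positive integer. A set $A$ of positions is *$k$-separated* if any two distinct $(i,j),(i',j')\in A$ satisfy $\max\{|i-i'|,|j-j'|\}\ge k$. A random pair $(\Gamma,\Omega')$ of disjoint sets is *$(\rho,\gamma,k)$-admissible* if, for every $k$-separated $A$,
$$\operatorname{Prob}(A\cap\Gamma=\emptyset)\le\big(1-(1-\gamma)\rho\big)^{|A|},\qquad \operatorname{Prob}(A\subseteq\Omega')\le(\gamma\rho)^{|A|}. \tag{6}$$

The model of [1] is admissible with $k=1$; see Section 4.1. Our main theorem is the following.

**Theorem 1.** *There are numerical constants $c_0,c_1>0$ with the following property. Let $0<\rho\le1$, $0\le\gamma<1/2$, and $\delta=1-2\gamma$. Suppose that $\mathbf L_0$ obeys (4) and (5), that $(\Gamma,\Omega')$ is $(\rho,\gamma,k)$-admissible, and that*
$$r\le\frac{c_1\delta^5\rho\, n_{(2)}}{k\mu\log n_{(1)}},\qquad \lambda=\frac{c_0\delta^{3/2}}{\sqrt{k\rho\, n_{(1)}\log n_{(1)}}}. \tag{7}$$
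*Then, with probability at least $1-2n_{(1)}^{-10}$, simultaneously for all $\mathbf S_0$, every solution of (3) satisfies*
$$\|\hat{\mathbf L}-\mathbf L_0\|_1\le\frac{32}{\delta\rho}\,\|\mathcal P_\Gamma\mathbf S_0\|_1.$$
*In particular, $(\mathbf L_0,\mathcal P_\Omega\mathbf S_0)$ is the unique solution whenever $\mathcal P_\Gamma\mathbf S_0=0$.*

The exact recovery statement also covers real and complex data, because uniqueness over $\mathbb Q$ implies uniqueness over a subfield. The bound $\gamma<1/2$ is necessary. At $\gamma=1/2$ in the independent model, $\Gamma$ and $\Omega'$ are exchangeable, and the corrupted entries can be copied from a second incoherent matrix.

The rank condition in [1, Theorem 2] does not involve $\rho$, so that theorem must be read with $\rho$ fixed. In this regime we can also keep its weight $1/\sqrt{\rho n_{(1)}}$, which is the case $k=1$ of the next result.

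**Theorem 2.** *For each $\rho\in(0,1]$, there are $\rho_r,\gamma_s>0$, depending only on $\rho$, with the following property. Suppose that (4), (5), and (6) hold, that $\gamma\le\gamma_s$, and that $r\le\rho_rn_{(2)}/(k\mu\log n_{(1)})$. Then, with probability at least $1-2n_{(1)}^{-10}$, program (3) with $\lambda=1/\sqrt{k\rho n_{(1)}}$ is exact for all $\mathbf S_0$ that vanish on $\Gamma$.*

For fixed $\gamma$, the rank bound in (7) is optimal up to a constant factor.

**Theorem 3.** *Let $n_1=n_2=n$, $4\le\mu\le n/r$, $0<\rho\le1/2$, and*
$$r\ge\frac{12\rho n}{k\mu\log n}.$$
*There is a $(\rho,0,k)$-admissible pattern with the following property. For every estimator, some rank-$r$ matrix obeying (4) and (5) is recovered with probability at most $e^{-\sqrt n/6}$.*

### 3.1 | The sampling scheme

Divide the row indices into consecutive blocks of length $k$, the last one possibly shorter. Do the same for the column indices. A product of a row block and a column block is a *tile*. A set is *$k$-scattered* if it has at most one position in each tile. Every set is $1$-scattered.

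**Definition 2.** A random set $\Lambda$ is *$(p,b,k)$-dense* if
$$\operatorname{Prob}\big(|\Lambda\cap A|<p|A|-bt\big)\le e^{-t}$$
for all $k$-scattered $A$ and all $t>0$. It is *$(p,b,k)$-sparse* if, for the same $A$ and $t$,
$$\operatorname{Prob}\big(|\Lambda\cap A|>p|A|+bt\big)\le e^{-t}.$$

The first property is preserved when $p$ decreases, and the second when $p$ increases. Admissibility enters the proof only through the following lemma.

**Lemma 1.** *Assume (6), and let $\theta>0$. Then $\Gamma$ is $(p,4/\theta,k)$-dense and $\Omega'$ is $(q,4/\theta,k)$-sparse, where*
$$p=(1-\gamma)\rho\,\frac{1-e^{-\theta}}{\theta},\qquad q=\gamma\rho\,\frac{e^\theta-1}{\theta}.$$

The next lemma divides the matrix into $k^2$ scattered submatrices, on each of which the singular spaces remain well conditioned.

**Lemma 2.** *Assume (4) and $32k\mu r\ell\le n_{(2)}$. There are partitions $I_1,\dots,I_k$ of the rows and $J_1,\dots,J_k$ of the columns, each part meeting each block at most once, such that*
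$$\mathbf U_a^*\mathbf U_a\succeq\frac1{2k}\mathbf I,\qquad\mathbf V_a^*\mathbf V_a\succeq\frac1{2k}\mathbf I\qquad(1\le a\le k).$$
*Here $\mathbf U_a$ and $\mathbf V_a$ consist of the rows of $\mathbf U$ and $\mathbf V$ indexed by $I_a$ and $J_a$, respectively.*

These lemmas are proved in Appendices A.1 and A.2.

### 3.2 | Short descriptions of quaternion matrices

This subsection concerns one submatrix, of size $m_1\times m_2$. Fix an integer $m$, numbers $p,b,\tau$, and a real-linear subspace $\mathbb T'\subseteq\mathbb Q^{m_1\times m_2}$ such that
$$\max\{m_1,m_2,\ell\}\le m\le n,\qquad b\ge\frac1n,\qquad\tau\ge\frac1m,\qquad b\tau\ell\le p\le1, \tag{8}$$
$$\|\mathcal P_{\mathbb T'}(e_i\vartheta e_j^*)\|_F^2\le\tau\quad\text{for all }i,j\text{ and }|\vartheta|=1. \tag{9}$$

A *decoder* is a deterministic map from finite binary strings $w$ to $m_1\times m_2$ arrays $\mathbf D(w)$. Each entry of an array is a quaternion or is left *blank*. The empty string is mapped to the zero matrix. Put $\operatorname{size}(w)=|w|+16\ell$ for a nonempty string of length $|w|$, and give the empty string size zero.

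For a matrix $\mathbf H$ and $t>0$, call a nonblank position *$t$-wrong* if $|\mathbf H_{ij}-\mathbf D(w)_{ij}|>t$. Define
$$\operatorname{cost}(w,\mathbf H,t)=b\operatorname{size}(w)+p\,\#\{\text{blank positions}\}+2\,\#\{t\text{-wrong positions}\},$$
$$\Phi(\mathbf H)=\int_0^\infty\inf_w\operatorname{cost}(w,\mathbf H,t)\,dt.$$
The integrand is nonincreasing in $t$.

**Lemma 3.** *Fix a decoder and $0<\eta\le1/4$. If $\Lambda$ is $(p,b,1)$-dense, then, with probability at least $1-n^{-12}$,*
$$\|\mathcal P_\Lambda\mathbf H\|_1\ge\frac{p\|\mathbf H\|_1}{1+2\eta}-\frac{\Phi(\mathbf H)}\eta\quad\text{for all }\mathbf H.$$
*If $\Lambda$ is $(p,b,1)$-sparse, then, with probability at least $1-n^{-12}$,*
$$\|\mathcal P_\Lambda\mathbf H\|_1\le\frac{p\|\mathbf H\|_1}{1-2\eta}+\frac{\Phi(\mathbf H)}\eta\quad\text{for all }\mathbf H.$$

**Proposition 1.** *There is a numerical constant $C_1\ge1$ such that, under (8) and (9), some decoder satisfies*
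$$\Phi(\mathbf H)\le C_1\Big(b\tau\ell\,\|\mathbf H\|_1+\sqrt{bm\min\{1,p\ell\}}\ \|\mathbf H-\mathcal P_{\mathbb T'}\mathbf H\|_*\Big)$$
*for all $\mathbf H$ with $\|\mathbf H\|_1=n^4$.*

The proofs are in Appendices A.3 and A.4. The decoder is used only in the analysis.

### 3.3 | The key steps

The first step combines the preceding results into a sampling inequality that holds for all matrices at once. It is proved in Appendix A.5.

**Theorem 4.** *There is a numerical constant $C_0\ge1$ with the following property. Assume (4), and let $0<p\le1$, $b\ge1/n$, and $0<\eta\le1/4$ satisfy*
$$C_0\max\{1,b\}\,k\mu r\ell\le\eta^2p\,n_{(2)}. \tag{10}$$
*Put $K=C_0\eta^{-1}\sqrt{bkn\min\{1,p\ell\}}$. If $\Lambda$ is $(p,b,k)$-dense, then, with probability at least $1-n^{-10}$,*
$$\|\mathcal P_\Lambda\mathbf H\|_1\ge(1-3\eta)p\|\mathbf H\|_1-K\|\mathcal P_{\mathbb T^\perp}\mathbf H\|_*\quad\text{for all }\mathbf H\in\mathbb Q^{n_1\times n_2}.$$
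*If $\Lambda$ is $(p,b,k)$-sparse, then, with probability at least $1-n^{-10}$,*
$$\|\mathcal P_\Lambda\mathbf H\|_1\le(1+5\eta)p\|\mathbf H\|_1+K\|\mathcal P_{\mathbb T^\perp}\mathbf H\|_*\quad\text{for all }\mathbf H\in\mathbb Q^{n_1\times n_2}.$$

The second step is a deterministic criterion of the usual null space type. It is proved in Appendix A.6.

**Lemma 4.** *Suppose that $\alpha,\beta>0$ and*
$$\|\mathcal P_\Gamma\mathbf H\|_1-\|\mathcal P_{\Omega'}\mathbf H\|_1\ge\alpha\|\mathbf H\|_1-\beta\|\mathcal P_{\mathbb T^\perp}\mathbf H\|_*\quad\text{for all }\mathbf H. \tag{11}$$
*If $2\|\mathbf U\mathbf V^*\|_\infty/\alpha\le\lambda\le1/\beta$, then, for every $\mathbf S_0$, each solution of (3) satisfies $\|\hat{\mathbf L}-\mathbf L_0\|_1\le(4/\alpha)\|\mathcal P_\Gamma\mathbf S_0\|_1$.*

The last step is the choice of parameters.

*Proof of Theorem 1.* Apply Lemma 1 with $\theta=\delta/4$, and put $b=16/\delta$. We have $(1-e^{-\theta})/\theta\ge1-\delta/8$ and $(e^\theta-1)/\theta\le1+\delta/4$. Since $\gamma=(1-\delta)/2$, the set $\Gamma$ is $(p,b,k)$-dense and $\Omega'$ is $(q,b,k)$-sparse with
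$$p=\frac\rho2\Big(1+\frac\delta2\Big),\qquad q=\frac\rho2.$$

Take $\eta=\delta/40$. If $c_1$ is small, then (7) implies (10) for both sets. Also,
$$(1-3\eta)p-(1+5\eta)q\ge\frac\rho2\Big(\frac\delta2-\frac{19}{2}\eta\Big)\ge\frac{\delta\rho}8.$$
By Theorem 4 and a union bound, (11) holds with probability at least $1-2n^{-10}$, with
$$\alpha=\frac{\delta\rho}8,\qquad\beta=320\,C_0\,\delta^{-3/2}\sqrt{k\rho n\ell}.$$

Set $c_0=1/(320C_0)$, so that $\lambda=1/\beta$. By (5) and (7), $\lambda\ge2\|\mathbf U\mathbf V^*\|_\infty/\alpha$ when $c_1\le c_0^2/256$. Lemma 4 completes the proof. □

Theorems 2 and 3 are proved in Appendices A.7 and A.8.

## 4 | EXAMPLES

### 4.1 | Uniform and negatively dependent sampling

Suppose that, for every set $A$,
$$\operatorname{Prob}(A\subseteq\Omega)\le\rho^{|A|},\qquad\operatorname{Prob}(A\cap\Omega=\emptyset)\le(1-\rho)^{|A|}.$$
This holds for Bernoulli sampling and for a uniform set of $\rho n_1n_2$ positions. By Hadamard's inequality, it also holds for a determinantal set whose Hermitian kernel has all diagonal entries equal to $\rho$.

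Corrupt each observed entry independently with probability $\gamma$. Then $\operatorname{Prob}(A\subseteq\Omega')\le(\gamma\rho)^{|A|}$. Expanding the product below gives
$$\operatorname{Prob}(A\cap\Gamma=\emptyset)=\mathbb E\prod_{x\in A}\big(\gamma+(1-\gamma)1_{x\notin\Omega}\big)\le\big(1-(1-\gamma)\rho\big)^{|A|}.$$
Thus these patterns, including that of [1], are $(\rho,\gamma,1)$-admissible.

### 4.2 | Color images with holes and stains

Independently for each $x\in\mathbb Z^2$, draw two subsets of the window $x+\{0,\dots,k-1\}^2$, called a hole and a stain. They may be empty, and their joint law is arbitrary and may vary with $x$. A pixel is missing if it lies in a hole. It is corrupted if it lies in a stain but in no hole.

No window contains two points of a $k$-separated set, so the states of these points are independent. Hence (6) holds as soon as each pixel is clean with probability at least $(1-\gamma)\rho$ and corrupted with probability at most $\gamma\rho$.

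For instance, take an $n\times n$ image with bounded $\mu$ and rank of order $n^{1/3}$. Theorem 1 allows holes and stains of side $cn^{2/3}/\log n$, with 90% of the pixels missing and 49% of the rest overwritten, on average.

### 4.3 | The comparison

In the last example, the deterministic results [5, 8, 9] allow at most a fraction $O(n^{-1/3})$ of each row to be damaged. The example also does not reduce to the independent model by enlarging the corrupted set. If a whole tile is corrupted with probability $\gamma\rho$, then a Bernoulli set containing $\Omega'$ must have rate at least $(\gamma\rho)^{1/k^2}$, which tends to one as $k$ grows.

## 5 | CONCLUSION

Robust QMC does not require independent locations. Under the one-sided bounds (6), the convex program corrects any fixed corruption rate below $1/2$ up to rank of order $\rho n_{(2)}/(k\mu\log n_{(1)})$, and Theorem 3 matches this order for square matrices. We have not optimized the numerical constants or the power of $1-2\gamma$ in (7).

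## APPENDIX

### A.1 | Proof of Lemma 1

Let $B$ be $k$-separated. Its subsets are also $k$-separated. Expanding products with nonnegative coefficients and applying (6), we obtain
$$\mathbb Ee^{\theta|\Omega'\cap B|}=\mathbb E\prod_{x\in B}\big(1+(e^\theta-1)1_{x\in\Omega'}\big)\le(1+\theta q)^{|B|}\le e^{\theta q|B|},$$
$$\mathbb Ee^{-\theta|\Gamma\cap B|}=\mathbb E\prod_{x\in B}\big(e^{-\theta}+(1-e^{-\theta})1_{x\notin\Gamma}\big)\le(1-\theta p)^{|B|}\le e^{-\theta p|B|}.$$

A $k$-scattered set $A$ splits into four $k$-separated sets, according to the parities of the two block indices. With $b=4/\theta$, Hölder's inequality gives
$$\mathbb Ee^{|\Omega'\cap A|/b}\le e^{q|A|/b},\qquad\mathbb Ee^{-|\Gamma\cap A|/b}\le e^{-p|A|/b}.$$
Markov's inequality proves both claims. □

### A.2 | Proof of Lemma 2

We use the following case of the matrix Chernoff bound [20, Theorem 1.1]. If $X_1,X_2,\dots$ are finitely many independent positive semidefinite complex $d\times d$ matrices with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i=\nu I$, then
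$$\operatorname{Prob}\Big(\lambda_{\min}\Big(\sum_iX_i\Big)\le\frac\nu2\Big)\le d\,e^{-\nu/(8R)}.$$
Through the complex adjoint representation [19], it applies to $r\times r$ quaternion matrices with $d=2r$.

Independently in each row block, label the rows by a uniformly random injection into $\{1,\dots,k\}$. Let $I_a$ be the set of rows with label $a$. For fixed $a$, the matrix
$$\mathbf U_a^*\mathbf U_a=\sum_{i\in I_a}\mathbf U^*e_ie_i^*\mathbf U$$
is a sum of independent terms, one for each block, of norm at most $\mu r/n_1$. Its mean is $\mathbf I/k$. The probability that some $a$ fails is therefore at most
$$2rk\,e^{-n_1/(8k\mu r)}\le2rk\,n^{-4}<1.$$
Hence a suitable row partition exists. The same argument applies to the columns. □

### A.3 | Proof of Lemma 3

For a string $w$ and $h>0$, let $A(w,h)$ be the set of nonblank positions with $|\mathbf D(w)_{ij}|>h$. Let $Q(w)$ be the set of blank positions. For fixed $w$, the sets $A(w,h)$ are nested, so there are at most $n^2+1$ of them. Moreover,
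$$(n^2+1)\sum_{w\text{ nonempty}}e^{-\operatorname{size}(w)}=(n^2+1)n^{-16}\sum_{j\ge1}(2/e)^j\le n^{-12}. \tag{A1}$$
Write $N(h)=\#\{(i,j):|\mathbf H_{ij}|>h\}$, and let $N_\Lambda(h)$ be the same count within $\Lambda$.

*Dense case.* By (A1), with probability at least $1-n^{-12}$, every set $A=A(w,h)$ satisfies
$$|\Lambda\cap A|\ge p|A|-b\operatorname{size}(w).$$
For the empty string this is trivial, since then $A=\emptyset$.

On this event, fix $\mathbf H$, $h$, and $w$. Let $B$ be the set of $\eta h$-wrong positions, and take $A=A(w,(1+\eta)h)$. On $A\setminus B$ we have $|\mathbf H_{ij}|>h$. Every position with $|\mathbf H_{ij}|>(1+2\eta)h$ lies in $A\cup B\cup Q(w)$. Since $p\le1$,
$$N_\Lambda(h)\ge|\Lambda\cap A|-|B|\ge pN((1+2\eta)h)-\operatorname{cost}(w,\mathbf H,\eta h).$$

*Sparse case.* Apply the same union bound to the sets $A(w,h)\cup Q(w)$, and take $A=A(w,(1-\eta)h)\cup Q(w)$. Every position with $|\mathbf H_{ij}|>h$ lies in $A\cup B$. On $A\setminus(B\cup Q(w))$ we have $|\mathbf H_{ij}|>(1-2\eta)h$. Therefore,
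$$N_\Lambda(h)\le|\Lambda\cap A|+|B|\le pN((1-2\eta)h)+\operatorname{cost}(w,\mathbf H,\eta h).$$

In each case, optimize over $w$ and integrate over $h>0$. The claims follow from $\int_0^\infty N=\|\mathbf H\|_1$ and $\int_0^\infty N_\Lambda=\|\mathcal P_\Lambda\mathbf H\|_1$. □

### A.4 | Proof of Proposition 1

Let $\|\mathbf H\|_1=n^4$, $\mathbf Z=\mathcal P_{\mathbb T'}\mathbf H$, and $\mathbf M=\mathbf H-\mathbf Z$. Then $\|\mathbf Z\|_F,\|\mathbf M\|_F\le n^4$ and $\|\mathbf M\|_*\le n^5$.

In this proof, $s$ ranges over the *levels* $1,2,4,\dots$. Summing two geometric series gives
$$\sum_s\frac{\min\{x,\kappa s\}^2}{s}\le4\kappa x\qquad(x\ge0,\ \kappa>0). \tag{A2}$$

We describe $\mathbf H$ by a finite list of *records*. Each record has a type and a level. It is written in a fixed prefix-free binary format, padded to length at least $\ell$. All record levels will be at most $n^C$, so a level can be written in $C\ell$ bits. The *weight* of a list is the sum, over its records, of level times length.

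The string $w_s$ is empty if no record has level at least $s$. Otherwise it consists of $s$ followed by all such records. Its size is at most $C$ times their total length. Hence
$$\sum_ss\operatorname{size}(w_s)\le C\cdot\text{weight}. \tag{A3}$$

We construct three kinds of records. The approximations at level $s$ will depend only on $w_s$, on $\mathbb T'$, and on fixed parameters. They will be zero when $w_s$ is empty. Strings that are not in the required format are decoded as zero.

#### A.4.1 | Description of $\mathbf M$ in the Frobenius norm

**Lemma 5.** *Fix $\kappa\ge n^{-1/2}$. There is a list of weight at most $Cm\|\mathbf M\|_*/\kappa$ whose records of level $s$ determine a matrix $\mathbf M_s$, with*
$$\sum_s\frac{\|\mathbf M-\mathbf M_s\|_F^2}s\le12\kappa\|\mathbf M\|_*.$$

*Proof.* Let $\mathbf M=\sum_a\sigma_a\mathbf u_a\mathbf v_a^*$ be an SVD, and fix $s$. Discard the terms with $\sigma_a\le\kappa s$. For each remaining term, put
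$$g=\Big\lceil\frac{\sigma_a}{\kappa s}\Big\rceil,\qquad\mathbf x=\frac{\sigma_a}{\kappa s}\mathbf u_a,\qquad\mathbf y=g\mathbf v_a.$$
The term equals $(\kappa s/g)\mathbf x\mathbf y^*$, and $\|\mathbf x\|,\|\mathbf y\|\le g$.

Round each real coordinate of $\mathbf x$ and $\mathbf y$ to a neighboring point of $m^{-1/2}\mathbb Z$, independently and without bias. Call the results $\tilde{\mathbf x}$ and $\tilde{\mathbf y}$. Each vector has at most $4m$ real coordinates, so its rounding error has norm at most $2$ and mean square at most $1$. It follows that
$$\mathbb E\|\tilde{\mathbf x}\tilde{\mathbf y}^*-\mathbf x\mathbf y^*\|_F^2=\mathbb E\|\tilde{\mathbf x}\|^2\,\mathbb E\|\tilde{\mathbf y}\|^2-\|\mathbf x\|^2\|\mathbf y\|^2\le3g^2.$$

Let $\mathbf M_s$ be the sum of the rounded terms $(\kappa s/g)\tilde{\mathbf x}\tilde{\mathbf y}^*$. The errors of these terms are independent and centered. Thus some outcome satisfies
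$$\|\mathbf M-\mathbf M_s\|_F^2\le3\sum_a\min\{\sigma_a,\kappa s\}^2.$$
Fix such an outcome. The error bound now follows from (A2).

Store $(s,g,\tilde{\mathbf x},\tilde{\mathbf y})$ as a record of level $s$. By a volume comparison, the ball of radius $g+2$ contains at most $(Cg)^{4m}$ points of $m^{-1/2}\mathbb Z^{4m}$. Since $\ell\le m$, the record has length at most $Cm\log(2g)$. The total weight is at most
$$Cm\sum_a\ \sum_{s<\sigma_a/\kappa}s\log\frac{4\sigma_a}{\kappa s}\le\frac{Cm}\kappa\sum_a\sigma_a.\qquad\square$$

#### A.4.2 | Entrywise description of $\mathbf Z$

**Lemma 6.** *One can add to the list of Lemma 5 records of total weight at most*
$$C\tau\ell\big(\|\mathbf H\|_1+\kappa\|\mathbf M\|_*\big)$$
*so that the records of level at least $s$ determine a matrix $\mathbf Z_s$ with $\|\mathbf Z-\mathbf Z_s\|_\infty\le s$.*

*Proof.* Put $\mathbf Z_s=0$ for $s\ge n^4$, and proceed downward in $s$. Suppose that $\mathbf Z_{2s}$ has been constructed.

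Let $\Pi$ be the nearest-point projection of $\mathbb Q$ onto the ball of radius $2s$ about zero, and let $\psi(x)=x-\Pi(x)$. Both maps are $1$-Lipschitz. If $|\xi|\le2s$, then $\Pi(\xi)=\xi$, so
$$|\psi(h+\xi)-h|=|\Pi(\xi)-\Pi(h+\xi)|\le\min\{|h|,4s\}. \tag{A4}$$

Apply $\psi$ entrywise, and start from
$$\mathbf W=\mathcal P_{\mathbb T'}\,\psi(\mathbf Z_{2s}+\mathbf M_s).$$
This matrix requires no new record. Since $\|\mathbf Z_{2s}+\mathbf M-\mathbf H\|_\infty\le2s$, inequality (A4) and the Lipschitz property of $\psi$ give
$$\|\mathbf Z-\mathbf W\|_F^2\le\|\mathbf H-\psi(\mathbf Z_{2s}+\mathbf M_s)\|_F^2\le\Delta_s,$$
where
$$\Delta_s=2\sum_{i,j}\min\{|\mathbf H_{ij}|,4s\}^2+2\|\mathbf M-\mathbf M_s\|_F^2.$$

While $\|\mathbf Z-\mathbf W\|_\infty>s$, there are $(i,j)$ and $\vartheta\in\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}$ with $\langle\mathbf Z-\mathbf W,e_i\vartheta e_j^*\rangle>s/2$. Make the update
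$$\mathbf W\leftarrow\mathbf W+\frac s{2\tau}\mathcal P_{\mathbb T'}(e_i\vartheta e_j^*),$$
and store $(s,i,j,\vartheta)$ as a record of level $s$ and length at most $C\ell$.

Because $\mathbf Z-\mathbf W\in\mathbb T'$, condition (9) shows that each update lowers $\|\mathbf Z-\mathbf W\|_F^2$ by at least
$$\frac{s^2}{2\tau}-\frac{s^2}{4\tau}=\frac{s^2}{4\tau}.$$
The process therefore stops after at most $4\tau\Delta_s/s^2$ updates. Let $\mathbf Z_s$ be the final $\mathbf W$.

The added weight is at most $C\tau\ell\sum_s\Delta_s/s$. By (A2) and Lemma 5,
$$\sum_s\frac{\Delta_s}s\le32\|\mathbf H\|_1+24\kappa\|\mathbf M\|_*.\qquad\square$$

#### A.4.3 | Entrywise description of $\mathbf M$

**Lemma 7.** *Fix a power of two $\varepsilon_0\in[1/(3n),1]$, and put $R=\|\mathbf M\|_*+m/\varepsilon_0$. There is a list of weight at most $C\ell R/\varepsilon_0$ whose records of level at least $s$ determine an array $\tilde{\mathbf M}_s$ with the following properties. Every nonblank entry is within $4s$ of the corresponding entry of $\mathbf M$, and*
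$$\sum_ss\,\#\{\text{blank positions of }\tilde{\mathbf M}_s\}\le Cm\varepsilon_0R.$$

*Proof.* **Reduction to real vectors.** Take a balanced factorization $\mathbf M=\mathbf A\mathbf B^*$. For $\vartheta\in\{1,\mathbf i,\mathbf j,\mathbf k\}$, the component $\operatorname{Re}(\vartheta^*\mathbf M_{ij})$ is the Euclidean inner product of row $i$ of $\vartheta^*\mathbf A$ with row $j$ of $\mathbf B$, both viewed as real vectors. It suffices to describe each of the four components to accuracy $2s$. An entry is left blank if any of its components is blank.

Fix one component. We have real vectors $x_v$, indexed by the disjoint union of the rows and columns, with $\sum_v\|x_v\|^2=2\|\mathbf M\|_*$. We must approximate the products $x_i\cdot x_j$.

Let $\omega_v$ be the least power of two that is at least $\max\{\|x_v\|^2,1/\varepsilon_0\}$. Then $\sum_v\omega_v\le4R$. Give each vector one extra coordinate, on which all the other vectors vanish, so that $\|x_v\|^2=\omega_v$. This does not change the products to be approximated.

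For each $\varepsilon\in\{1,\frac12,\dots,\varepsilon_0\}$, we make the following two sets of records.

**Sign records.** Let $G$ be a standard Gaussian matrix with $d=\lceil C\ell/\varepsilon^2\rceil$ rows, and put
$$y_u=\sqrt{\omega_u/d}\ \operatorname{sign}(Gx_u),\qquad z_v=\sqrt{\pi/(2d)}\ Gx_v.$$
For a standard Gaussian vector $g$,
$$\mathbb E\big[\operatorname{sign}(g\cdot x_u)\,(g\cdot x_v)\big]=\sqrt{2/\pi}\ \frac{x_u\cdot x_v}{\|x_u\|}.$$
Thus $y_u\cdot z_v$ is an average of $d$ independent variables with mean $x_u\cdot x_v$. The modulus of each has the law of $\sqrt{\pi\omega_u\omega_v/2}\,|N(0,1)|$.

The sub-Gaussian tail bound shows that a deviation larger than $\varepsilon\sqrt{\omega_u\omega_v}$ has probability at most $2e^{-cd\varepsilon^2}$. The chi-square tail bound gives $\operatorname{Prob}(\|z_v\|^2>4\omega_v)\le e^{-cd}$. There are at most $4n^2$ pairs $(u,v)$. If the constant in $d$ is large, we can therefore fix $G$ such that, for all $u$ and $v$,
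$$|y_u\cdot z_v-x_u\cdot x_v|\le\varepsilon\sqrt{\omega_u\omega_v},\qquad\|y_u\|^2=\omega_u,\qquad\|z_v\|^2\le4\omega_v. \tag{A5}$$

For each $u$, store $(\varepsilon,u,\omega_u,\operatorname{sign}(Gx_u))$ as a record of level $\varepsilon\omega_u$. It determines $y_u$ and has length at most $C\ell/\varepsilon^2$. Its weight is at most $C\ell\omega_u/\varepsilon$. The decoder does not need $G$.

**Update records.** Fix $v$, and start with $\hat z=0$. Let $\omega$ run downward through the powers of two from $\max_u\omega_u$ to $\omega_v$, keeping $\hat z$ from one phase to the next. In phase $\omega$, as long as some $u$ with $\omega_u=\omega$ satisfies
$$|(z_v-\hat z)\cdot y_u|>\varepsilon\omega,$$
replace $\hat z$ by $\hat z\pm\varepsilon y_u$, using the sign of this inner product. Store $(\varepsilon,v,u,\pm)$ as a record of level $\varepsilon\omega$ and length at most $C\ell$.

An update in phase $\omega$ lowers $\|z_v-\hat z\|^2$ by at least $\varepsilon^2\omega$. Hence the sum of $\varepsilon^2\omega$ over all updates for $v$, in all phases together, is at most $4\omega_v$. So each phase ends, and these records have total weight at most $C\ell\omega_v/\varepsilon$.

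Let $\hat z_{v,\omega}$ be the vector at the end of phase $\omega$. It is determined by the sign and update records with parameter $\varepsilon$ and level at least $\varepsilon\omega$. By (A5) and the stopping rule,
$$|y_u\cdot\hat z_{v,\omega}-x_u\cdot x_v|\le2\varepsilon\omega\qquad\text{whenever }\omega_u=\omega\ge\omega_v. \tag{A6}$$

Summing over all indices and all $\varepsilon$ bounds the total weight by $C\ell R/\varepsilon_0$.

**Decoding at level $s$.** The sign records with $\varepsilon=1$ reveal every $\omega_u$ that is at least $s$. For a position $(i,j)$, put $\omega=\max\{\omega_i,\omega_j\}$. The decoder can therefore distinguish three cases.

- If $\omega<s$, it outputs $0$. The error is at most $\omega<s$.
- If $s\le\omega\le s/\varepsilon_0$, it takes $\varepsilon=s/\omega$. Let $u$ be the index that attains the maximum, with ties given to the column, and let $v$ be the other index. It outputs $y_u\cdot\hat z_{v,\omega}$. All the records needed have level at least $\varepsilon\omega=s$, and the error is at most $2s$ by (A6).
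- If $\omega>s/\varepsilon_0$, it leaves the position blank.

There are at most $m\,\#\{v:\varepsilon_0\omega_v>s\}$ blanks. Multiplying by $s$ and summing over the levels gives at most $2m\varepsilon_0\sum_v\omega_v\le8m\varepsilon_0R$. □

#### A.4.4 | The total cost

The empty string has cost at most $2n^2$. Use it for $0<t<5$, and use $w_s$ for $5s\le t<10s$. Then
$$\Phi(\mathbf H)\le10n^2+5\sum_ss\operatorname{cost}(w_s,\mathbf H,5s). \tag{A7}$$
By (8), we have $n^2\le2b\tau\ell\|\mathbf H\|_1$. Terms of order $n^2$ can thus be absorbed in the claimed bound.

*Case $p\ell\ge1$.* Use Lemmas 5 and 6 with $\kappa=\sqrt{bm}$, and decode $w_s$ as $\mathbf Z_s+\mathbf M_s$. There are no blanks, and at most $\|\mathbf M-\mathbf M_s\|_F^2/s^2$ positions are $5s$-wrong. By (A3), the sum in (A7) is at most
$$C\Big(\frac{bm}\kappa\|\mathbf M\|_*+b\tau\ell\big(\|\mathbf H\|_1+\kappa\|\mathbf M\|_*\big)+\kappa\|\mathbf M\|_*\Big).$$
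Since $b\tau\ell\le1$, this is at most $C\big(b\tau\ell\|\mathbf H\|_1+\sqrt{bm}\,\|\mathbf M\|_*\big)$.

*Case $p\ell<1$.* Use all three lemmas. Take $\kappa=\sqrt{bm/p}$, and let $\varepsilon_0$ be the power of two with
$$\frac12\sqrt{\frac{b\ell}{pm}}<\varepsilon_0\le\sqrt{\frac{b\ell}{pm}}.$$
By (8), $1/(3n)\le\varepsilon_0\le1$. Decode $w_s$ as $\mathbf Z_s+\tilde{\mathbf M}_s$, keeping the blanks of $\tilde{\mathbf M}_s$. No position is $5s$-wrong. Using $b\tau\ell\le p$, we bound the sum in (A7) by
$$Cb\tau\ell\|\mathbf H\|_1+C\Big(\frac{bm}\kappa+p\kappa\Big)\|\mathbf M\|_*+C\Big(\frac{b\ell}{\varepsilon_0}+pm\varepsilon_0\Big)\Big(\|\mathbf M\|_*+\frac m{\varepsilon_0}\Big).$$
This is at most $C\big(b\tau\ell\|\mathbf H\|_1+\sqrt{bmp\ell}\,\|\mathbf M\|_*+pm^2\big)$. Since $pm^2\le n^2$, Proposition 1 follows. □

### A.5 | Proof of Theorem 4

Take $C_0=32C_1$, and fix the partitions of Lemma 2. They do not depend on $\Lambda$. Put
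$$m=\lceil n/k\rceil,\qquad\tau=\frac{4k\mu r}{n_{(2)}}.$$
Condition (10) implies (8), as well as $m\le2n/k$ and $C_1b\tau\ell\le\eta^2p$.

For $1\le a,c\le k$, define
$$\tilde{\mathbf U}_a=\mathbf U_a(\mathbf U_a^*\mathbf U_a)^{-1/2},\qquad\tilde{\mathbf V}_c=\mathbf V_c(\mathbf V_c^*\mathbf V_c)^{-1/2},\qquad\mathbb T_{ac}=\mathbb T(\tilde{\mathbf U}_a,\tilde{\mathbf V}_c).$$
The two matrices have orthonormal columns, and their squared row norms are at most $2k\mu r/n_{(2)}$. By (2), $\mathbb T_{ac}$ satisfies (9).

Let $\mathbf M=\mathcal P_{\mathbb T^\perp}\mathbf H$, and denote restriction to $I_a\times J_c$ by the superscript $ac$. The restriction of any element of $\mathbb T$ belongs to $\mathbb T_{ac}$. Hence
$$\|\mathcal P_{\mathbb T_{ac}^\perp}\mathbf H^{ac}\|_*=\|\mathcal P_{\mathbb T_{ac}^\perp}\mathbf M^{ac}\|_*\le\|\mathbf M^{ac}\|_*.$$

Suppose that $\Lambda$ is $(p,b,k)$-dense. Since $I_a\times J_c$ is $k$-scattered, the restriction of $\Lambda$ to it is $(p,b,1)$-dense. Apply Lemma 3 with the decoder of Proposition 1. With probability at least $1-n^{-12}$, for all $\mathbf H$,
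$$\|(\mathcal P_\Lambda\mathbf H)^{ac}\|_1\ge(1-3\eta)p\|\mathbf H^{ac}\|_1-\frac{C_1}\eta\sqrt{bm\min\{1,p\ell\}}\ \|\mathbf M^{ac}\|_*. \tag{A8}$$
The normalization in Proposition 1 has been removed here by homogeneity.

All $k^2\le n^2$ inequalities (A8) hold together with probability at least $1-n^{-10}$. To sum them, take a balanced factorization $\mathbf M=\mathbf A\mathbf B^*$. Let $\mathbf A_a$ and $\mathbf B_c$ consist of the rows indexed by $I_a$ and $J_c$. By (1) and the Cauchy–Schwarz inequality,
$$\sum_{a,c}\|\mathbf M^{ac}\|_*\le\Big(\sum_a\|\mathbf A_a\|_F\Big)\Big(\sum_c\|\mathbf B_c\|_F\Big)\le k\|\mathbf M\|_*.$$
Since $k\sqrt m\le\sqrt{2kn}$, the dense case follows.

The sparse case follows in the same way from the second part of Lemma 3 and the inequality $(1-2\eta)^{-1}\le1+4\eta$. □

### A.6 | Proof of Lemma 4

For a given $\mathbf L$, the unique best choice of $\mathbf S$ in (3) is $\mathcal P_\Omega(\mathbf X-\mathbf L)$. Thus $\hat{\mathbf L}$ minimizes
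$$f(\mathbf L)=\|\mathbf L\|_*+\lambda\|\mathcal P_\Omega(\mathbf X-\mathbf L)\|_1.$$

Put $\mathbf H=\hat{\mathbf L}-\mathbf L_0$ and $\mathbf M=\mathcal P_{\mathbb T^\perp}\mathbf H$. Let $\mathbf F\in\mathbb T^\perp$ be the polar factor given by a compact SVD of $\mathbf M$, with $\mathbf F=0$ if $\mathbf M=0$. Then $\|\mathbf U\mathbf V^*+\mathbf F\|\le1$, so
$$\|\hat{\mathbf L}\|_*\ge\langle\mathbf U\mathbf V^*+\mathbf F,\mathbf L_0+\mathbf H\rangle\ge\|\mathbf L_0\|_*+\|\mathbf M\|_*-\|\mathbf U\mathbf V^*\|_\infty\|\mathbf H\|_1.$$
The triangle inequality on $\Gamma$ and on $\Omega'$ gives
$$\|\mathcal P_\Omega(\mathbf S_0-\mathbf H)\|_1-\|\mathcal P_\Omega\mathbf S_0\|_1\ge\|\mathcal P_\Gamma\mathbf H\|_1-\|\mathcal P_{\Omega'}\mathbf H\|_1-2\|\mathcal P_\Gamma\mathbf S_0\|_1.$$
Combining these bounds with (11), we obtain
$$0\ge f(\hat{\mathbf L})-f(\mathbf L_0)\ge\frac{\lambda\alpha}2\|\mathbf H\|_1+(1-\lambda\beta)\|\mathbf M\|_*-2\lambda\|\mathcal P_\Gamma\mathbf S_0\|_1.$$
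The middle term on the right is nonnegative, which proves the lemma. □

### A.7 | Proof of Theorem 2

Put
$$a=\frac{\sqrt\rho}{16C_0}\le1,\qquad\gamma_s=\frac{e^{-1/a^2}}{72},\qquad\eta=\frac14.$$
Lemma 1 with $\theta=1$ shows that $\Gamma$ is $(\rho/4,4,k)$-dense. With $\theta=a^{-2}$, it shows that $\Omega'$ is $(a\rho/72,4a^2,k)$-sparse.

Choose $\rho_r$ small in terms of $\rho$. Then (10) holds for both sets. The rank condition also forces $n\ge\ell/\rho_r$, so that $4a^2\ge1/n$. By Theorem 4, with probability at least $1-2n^{-10}$, for all $\mathbf H$,
$$\|\mathcal P_\Gamma\mathbf H\|_1\ge a\|\mathcal P_\Gamma\mathbf H\|_1\ge\frac{a\rho}{16}\|\mathbf H\|_1-\frac12\sqrt{k\rho n}\,\|\mathcal P_{\mathbb T^\perp}\mathbf H\|_*,$$
$$\|\mathcal P_{\Omega'}\mathbf H\|_1\le\frac{a\rho}{32}\|\mathbf H\|_1+\frac12\sqrt{k\rho n}\,\|\mathcal P_{\mathbb T^\perp}\mathbf H\|_*.$$

Thus (11) holds with $\alpha=a\rho/32$ and $\beta=\sqrt{k\rho n}=1/\lambda$. By (5), the remaining condition of Lemma 4 follows from $k\mu r\le\alpha^2n_{(2)}/(4\rho)$. This holds when $\rho_r$ is small enough. □

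### A.8 | Proof of Theorem 3

We adapt the missed-row argument of Candès and Tao [21], with random signs as in [6].

Split each row into consecutive runs of $k$ pixels, the last one possibly shorter. Observe each run independently with probability $\rho$, and corrupt nothing. A $k$-separated set meets each run at most once, so this pattern is $(\rho,0,k)$-admissible.

Let $h=\lceil2n/(\mu r)\rceil$. Then $h\le3n/(\mu r)$ and $rh\le n$. Let the columns of $\mathbf V_0$ be the normalized indicators of the first $r$ consecutive groups of $h$ indices. Let $\mathbf U_0$ consist of $r$ columns of the unitary Fourier matrix. For $\xi\in\{\pm1\}^n$ and $t\ge0$, put
$$\mathbf B=\mathbf U_0+t\,\xi e_1^*,\qquad\mathbf L_\xi=\mathbf B\mathbf V_0^*.$$

At $t=0$, the three left-hand sides in (4) and (5) equal $r/n$, $1/h$, and $1/\sqrt{nh}$, so all three inequalities are strict. The column projection $\mathbf B(\mathbf B^*\mathbf B)^{-1}\mathbf B^*$ and the polar factor $\mathbf B(\mathbf B^*\mathbf B)^{-1/2}\mathbf V_0^*$ are continuous in $t$ near zero. We can therefore fix $t>0$ such that every $\mathbf L_\xi$ has rank $r$ and obeys (4) and (5).

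The sign $\xi_i$ affects only the first $h$ entries of row $i$. Since $\rho\le1/2$ and $2\rho h/k\le\ell/2$, these entries are all missing with probability
$$(1-\rho)^{\lceil h/k\rceil}\ge e^{-2\rho(h/k+1)}\ge\frac1{e\sqrt n}.$$
These events are independent for different rows. Let $N$ be the number that occur.

Take $\xi$ uniformly at random. Given the data, the $N$ hidden signs are independent and uniform, and different signs give different matrices. Hence the average success probability of any estimator is at most
$$\mathbb E\,2^{-N}\le\Big(1-\frac1{2e\sqrt n}\Big)^n\le e^{-\sqrt n/6}.$$
Some $\xi$ has success probability at most this average. □
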